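\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ub}{\bar u}

\begin{document}
\title{The Patience Needed for Eradication in Finite Epidemic Networks with Strategic Link Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a continuum of selfish agents choose how many links to form, a supercritical Susceptible-Infected-Susceptible epidemic stays endemic, however patient the agents are. We show that this conclusion does not carry over to finite populations. We study the exact stochastic game of $N$ identical, uniformly mixing agents who observe the number of infected agents, and we consider all of its symmetric Markov perfect equilibria. For every smooth, strongly concave utility and every supercritical spreading rate, the mean extinction time is $O(N\log N)$ once the discount rate $\rho$ is at most a small multiple of $1/(N\log N)$. For fixed $\rho>0$ it is exponentially large. Under two explicit conditions on the utility, the transition is sharp and occurs at $\rho=r^*/(N\log N)$, with $r^*$ given by a formula. Above the threshold the mean extinction time is exponentially large. Below it, the agents hold the epidemic at criticality over a whole interval of prevalence levels, and we find the exact asymptotics of the mean extinction time, the welfare loss and the time spent at each prevalence. Perfectly patient agents who cannot respond to the case count have no symmetric equilibrium with fast extinction.
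\end{abstract}

\section{Introduction}
Can a population get rid of an infection through self-interest alone? The standard answer is negative \cite{geoffard}. Precaution is worth its cost only while the infection is common, so it fades before the infection does. Xu \cite{xu} proved a version of this statement for networks in which foresighted agents choose their number of links. If the Susceptible-Infected-Susceptible (SIS) epidemic can spread when nobody takes precautions, then the unique equilibrium is endemic for every discount rate. The long-run outcome is also the same whether or not the agents observe the prevalence.

That analysis uses a mean-field approximation, and \cite{xu} leaves populations of limited size to future work. For eradication the distinction is essential. In a continuum, no agent affects the fate of the epidemic. Among $N$ agents, the epidemic ends at a random time, and an agent who gets infected postpones that time for everybody, itself included. Since extinction is certain, the real question is whether it takes polynomial or exponential time in equilibrium.

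This paper answers that question for the $N$-agent version of the model of \cite{xu}. Agents are identical, mix uniformly and observe the number of infected agents. The first three results below hold for every symmetric Markov perfect equilibrium, so no equilibrium selection is involved.
\begin{itemize}
\item Patient selfish agents eradicate the epidemic. For every utility in the model and every spreading rate, the mean extinction time is $O(N\log N)$ if $\rho N\log N$ is below a constant. In contrast, its logarithm is at least of order $\rho N$ when $1/N\ll\rho\le1$ (Theorem \ref{th:general}).
\item Under two conditions on the utility (Assumption \ref{as}), there is a sharp threshold at
\[
\rho=\frac{r^*}{N\log N},\qquad r^*=\frac{\beta\,\ell^*}{u'(\delta/\beta)} .
\]
Here $u$ is the utility of links, $\beta$ and $\delta$ are the infection and curing rates, and $\ell^*$ is the loss rate per agent at the undiscounted endemic equilibrium of \cite{xu}. Across the threshold, the mean extinction time jumps from order $N\log N$ to exponential (Theorem \ref{th:sharp}).
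\item Under the same conditions and below the threshold, prevalence does not settle at any level. Agents make the reproduction number tend to one at every prevalence below the endemic one, and the occupation measure has an explicit limiting density (Theorem \ref{th:sharp}). Without discounting, the equilibrium loss is $\Theta(N)$ times the optimal loss (Corollary \ref{cor}).
\item Responding to the case count matters. If undiscounted agents must keep a constant number of links until the epidemic ends, any symmetric equilibrium has an exponentially large mean extinction time (Proposition \ref{pr:const}).
\end{itemize}

Section II reviews earlier work and Section III defines the game. Section IV treats fixed strategies. Section V proves the bounds that hold for all utilities, and Section VI proves the sharp threshold. Section VII evaluates an example, and Section VIII lists what remains open.

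\section{Related Work}
With a fixed contact rate, the uniformly mixing SIS epidemic dies out in logarithmic time below its threshold and in exponential time above it \cite{andersson}. Its critical time scale is $\sqrt N$ \cite{dolgo}. The scale $N\log N$ found here is different because criticality extends over a macroscopic range of states.

Most game-theoretic models of contact reduction use deterministic epidemic dynamics \cite{reluga,chen,avery,olson}. The obstruction to voluntary eradication is due to Geoffard and Philipson \cite{geoffard} in the context of vaccination. The closest work to ours is \cite{xu}, from which we take the payoffs and the endemic benchmark. Gans \cite{gans} argues that behavior drives the reproduction number towards one in deterministic models with immunity. There the cause is private infection risk, whereas here it is an agent's effect on the extinction time.

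Other work obtains eradication by changing the agents' motives or rationality. Eksin, Shamma and Weitz \cite{eksin} study a stochastic network game under a myopic equilibrium concept, and find that enough empathy on the part of the sick eradicates the disease. Maitra, Paarporn and Eksin \cite{maitra} show that bounded rationality can stabilize the disease-free state. Our agents are selfish and fully rational.

For finite-state games with monotone costs, the master equation links the $N$-player game to its mean-field limit, on finite horizons \cite{bayraktar,cecchin} and in the ergodic setting \cite{cohen}. Those results do not address an absorbing state on horizons that grow with $N$. Punishment strategies are known to produce \emph{some} equilibria far from the mean-field one \cite{doncel,cardaliaguet}, while our conclusions hold for \emph{all} symmetric Markov equilibria. The idea of comparing the discount rate with the population size also appears in the work of Sugaya and Wolitzky on repeated games \cite{sugaya}. Finally, Section VI-C uses the half-relaxed limits of Barles and Perthame \cite{barles}.

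\section{Model}
\subsection{Setting}
There are $N$ agents, and we write $n=N-1$. Each agent is healthy or infected, and $K_t$ is the number infected at time $t$. Every agent observes $K_t$ and its own health.

A healthy agent chooses a number of links $a\in[0,W]$ to uniformly random other agents. It earns utility at rate $u(a)$ and is infected at rate $\beta aK_t/n$. We assume throughout that
\[
u\in C^2[0,W],\qquad u(0)=0,\qquad u''<0,\qquad u'(W)=0 .
\]
Thus $W$ is the best choice in the absence of infection. Put $\ub=u(W)$. An infected agent earns nothing and is cured at rate $\delta$. The critical number of links is $a_c=\delta/\beta$, and as in \cite{xu} we consider the supercritical case $W>a_c$.

The demand for links at price $p$ is
\[
A(p)=\arg\max_{a\in[0,W]}\{u(a)-pa\}.
\]
It is continuous and nonincreasing. It equals $W$ for $p\le0$, inverts $u'$ on $[0,u'(0)]$, and vanishes for $p\ge u'(0)$.

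Let $T=\inf\{t:K_t=0\}$. Unless a subscript gives another initial count, $K_0=N$, which maximizes $\E T$. The data $u,\beta,\delta$ are fixed and $N$ is large. The letters $b,\gamma$ denote small positive constants and $B$ a large one. They do not depend on $N$ and may change between uses.

\subsection{Strategy and long-term loss}
A Markov strategy prescribes $a_k$ links to a healthy agent when $k$ agents are infected, with $a_0=W$. We set $a_N=0$ for convenience. If everybody uses this strategy, each healthy agent is infected at rate $q_k=\beta a_kk/n$. Then $K_t$ is a birth-death chain with birth rates $\lambda_k=(N-k)q_k$ and death rates $\delta k$.

We measure payoffs as losses relative to a world without infection. The loss rate is $\ub-u(a)$ for a healthy agent and $\ub$ for an infected one. Losses are discounted at rate $\rho\ge0$. For $\rho>0$, minimizing the loss is the same as maximizing the discounted utility. Let $h_k$ and $g_k$ be the expected losses of a healthy and an infected agent when $k$ agents in total are infected. Then $h_0=0$ and
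\begin{align}
\rho h_k&=\ub-u(a_k)+q_k(g_{k+1}-h_k)+(N-k-1)q_k(h_{k+1}-h_k)+\delta k(h_{k-1}-h_k),\label{eq:h}\\
\rho g_k&=\ub+\delta(h_{k-1}-g_k)+(N-k)q_k(g_{k+1}-g_k)+\delta(k-1)(g_{k-1}-g_k),\label{eq:g}
\end{align}
for $1\le k<N$ and $1\le k\le N$, respectively.

\subsection{Solution concept}
\begin{definition}
A Markov strategy is a symmetric Markov perfect equilibrium, or simply an \emph{equilibrium}, if the following holds from every initial state. When all other agents use the strategy, no agent can lower its expected loss by any other strategy, including history-dependent ones.
\end{definition}

A deviating agent faces a finite-state control problem in which every policy reaches $K=0$ in bounded mean time. By dynamic programming, a strategy is therefore an equilibrium if and only if
\begin{equation}\label{eq:br}
a_k=A(p_k),\qquad p_k=\frac{\beta k}{n}(g_{k+1}-h_k),\qquad 1\le k<N .
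\end{equation}
The linear system \eqref{eq:h}--\eqref{eq:g} is nonsingular, so its solution is continuous in the strategy. Brouwer's theorem, applied to $(a_k)\mapsto(A(p_k))$, shows that an equilibrium exists for every $N$ and every $\rho\ge0$.

\section{Epidemics Under a Fixed Strategy}
\subsection{Extinction time}
For a function $f$ on $[0,1]$, let $\tau_k^f$ be the expected integral of $f(K_t/N)$ during the first passage from $k$ to $k-1$. We omit the superscript when $f=1$. Conditioning on the first jump gives the classical formulas
\begin{equation}\label{eq:tau}
\delta k\,\tau_k^f=\lambda_k\tau_{k+1}^f+f(k/N),\qquad \E\int_0^Tf(K_t/N)\,dt=\sum_{k=1}^N\tau_k^f .
\end{equation}
In particular $\tau_k\ge1/(\delta k)$, and
\begin{equation}\label{eq:exp}
\lambda_k\ge(1+\gamma)\delta k\ \text{ for all }k\le m\quad\Longrightarrow\quad \E T\ge\frac{(1+\gamma)^m}{\delta(m+1)} .
\end{equation}
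With $w_k^f=\delta k\tau_k^f$, the recursion becomes
\begin{equation}\label{eq:w}
w_k^f=R_kw_{k+1}^f+f(k/N),\qquad R_k=\frac{\lambda_k}{\delta(k+1)}=\frac{a_k}{a_c}\cdot\frac{N-k}{n}\cdot\frac{k}{k+1}.
\end{equation}
Note that $R_N=0$.

\subsection{Constant strategies}
The constant strategy $a$ has $a_k=a$ for $1\le k<N$. It describes agents who are told only when the epidemic is over and who keep the same number of links until then.

\begin{proposition}\label{pr:const}
Let $\rho=0$ and let everybody use the constant strategy $a$. There are $\epsilon,b>0$ such that, for large $N$, either $\E T\ge e^{bN}$, or else $a\le(1+\epsilon)a_c$ and an agent strictly gains by switching to the constant strategy $W$.
\end{proposition}
\begin{proof}
If $a>(1+\epsilon)a_c$, then \eqref{eq:exp} applies with $m=\lfloor\gamma N\rfloor$. So let $a\le(1+\epsilon)a_c\le(a_c+W)/2$. From here on the constants do not depend on $a$ or $\epsilon$. A conforming agent loses at least $b\,\E T$, and $\E T\ge\delta^{-1}\log N$.

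Let $T'$ be the extinction time after one agent switches to $W$. The count is dominated by the chain with birth rates $\lambda'_k=\beta k((N-k)a+W)/n$ for $k<N$. Let $\tau'_k$ be its passage times. If $a<a_c/2$, then $\lambda_k'\le\frac34\delta k$, so $\tau_k'\le4/(\delta k)\le4\tau_k$. Otherwise put $m=\lceil2W/a_c\rceil$. For $k>m$ we have $\lambda'_k/k\le\lambda_{k-m}/(k-m)$, so $\tau'_k\le\tau_{k-m}$ by downward induction in \eqref{eq:tau}. At most $m$ further steps give $\tau'_k\le B\tau_1$ for $k\le m$. In both cases $\E T'\le B\,\E T$.

Let $\theta_t=K_t/N$ after the switch, and let $J=\E\int_0^{T'}\theta_t\,dt$. For large $N$ the drift of $\theta_t$ is at most $\delta\theta_t(2\epsilon-\theta_t)$. Hence $\E\int_0^{T'}\theta_t^2\,dt\le2\epsilon J+1/\delta$. Since $\theta\le\epsilon+\theta^2/(4\epsilon)$, we get $J\le2\epsilon\,\E T'+1/(2\epsilon\delta)$. The deviator loses only while infected, so its loss is at most
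\[
\frac{\ub}{\delta}(1+2\beta WJ)\le B\epsilon\,\E T+B/\epsilon .
\]
This is less than $b\,\E T$ when $\epsilon$ is small and $N$ is large.
\end{proof}

Proposition \ref{pr:const} says that among constant strategies, even perfect patience leaves the endemic conclusion of \cite{xu} intact.

\section{Epidemics with Strategic Agents}
\subsection{The two parts of the price of a link}
Fix an equilibrium. Define the loss per agent, its increments, and the gap between the two health states:
\[
C_k=\frac{kg_k+(N-k)h_k}{N},\qquad D_k=C_k-C_{k-1},\qquad G_k=g_k-h_k ,
\]
with $G_0=G_N=0$. We have $C_k=\E_k\int_0^Te^{-\rho t}c_{K_t}\,dt$, where
\[
c_k=\ub-(1-k/N)u(a_k).
\]
Both $c_k$ and $\rho C_k$ lie in $[0,\ub]$. We call
\[
x_k=\frac{\beta kD_k}{n}\qquad\text{and}\qquad z_k=\frac{\beta kG_k}{n}
\]
the \emph{common price} and the \emph{private price}. The first reflects what one more infection does to the loss of the average agent. The second reflects the disadvantage of being among the infected.

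\begin{proposition}\label{pr:eqs}
We have $0\le G_k\le\ub/\delta$ and, for $1\le k\le N$,
\begin{equation}\label{eq:x}
\delta kD_k=\lambda_kD_{k+1}+c_k-\rho C_k,\qquad\text{that is,}\qquad x_k=R_kx_{k+1}+\frac{c_k-\rho C_k}{a_cn}.
\end{equation}
For $1\le k<N$,
\begin{gather}
p_k=\frac{k}{k+1}x_{k+1}+s_k,\qquad s_k=\Big(1-\frac{k+1}{N}\Big)\frac{k}{k+1}z_{k+1}+\frac kNz_k,\label{eq:p}\\
a_cn(z_k-z_{k-1})-\frac{a_kk(N-k-1)}{k+1}(z_{k+1}-z_k)=u(a_k)-\frac{N}{k+1}a_kz_k-\rho G_k .\label{eq:z}
\end{gather}
Moreover, $z_k$ and $s_k$ lie in $[0,\,k\ub/(na_c)]$.
\end{proposition}
\begin{proof}
Equation \eqref{eq:x} is the backward equation for $C_k$. Subtracting \eqref{eq:h} from \eqref{eq:g} gives
\[
(\rho+\delta+q_k)G_k=u(a_k)+(N-k-1)q_k(G_{k+1}-G_k)+\delta(k-1)(G_{k-1}-G_k).
\]
Evaluating this at a maximum and at a minimum over $1\le k<N$ bounds $G_k$. Substituting $G_k=nz_k/(\beta k)$ gives \eqref{eq:z}. Finally,
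\[
g_{k+1}-h_k=D_{k+1}+\Big(1-\frac{k+1}N\Big)G_{k+1}+\frac kNG_k ,
\]
which gives \eqref{eq:p}. The bounds on $z_k$ and $s_k$ follow from those on $G_k$.
\end{proof}

A mean-field model contains only the private price. In \eqref{eq:x} the common price is forced only at order $1/N$, but it is amplified at every state where $R_k>1$.

\subsection{Eradication by patient agents}
\begin{theorem}\label{th:general}
There are $b,B>0$, depending only on $u,\beta,\delta$, such that for large $N$, every $\rho\ge0$ and every equilibrium:
\begin{enumerate}
\item[(i)] $C_k\le(\ub/\delta)N(1+\log N)$ for all $k$;
\item[(ii)] if $\rho N\log N\le b$, then $\E T\le BN\log N$;
\item[(iii)] $\E T\ge bN$ and $\E T\ge b\exp(b\min\{\rho,1\}N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Forming no links is always possible, so \eqref{eq:br} gives $p_ka_k\le u(a_k)$. Since $s_k\ge0$, we obtain $q_kD_{k+1}\le p_ka_k\le\ub$. By \eqref{eq:x},
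\[
\delta kD_k\le(N-k)\ub+\ub\le N\ub .
\]
Summing $D_k$ over $k$ proves (i).

(ii) Choose an integer $m\ge1$ with $\nu=(m+1)/(m+2)>a_c/W$, and choose $y_0\in(a_c/\nu,W)$. Let $V(k)=\sum_{j=1}^k1/(j+m)$ and let $\cL$ be the generator of $K_t$. For $k\ge1$ put $y=(1-k/N)a_k$. Then $\lambda_k\ge\beta yk$, and $u$ is concave, so
\[
\cL V(k)\ge\frac{\beta k}{k+m}(\nu y-a_c),\qquad c_k\ge\ub-u(y).
\]
If $y\ge y_0$, then $\cL V(k)$ is at least a positive constant. If $y<y_0$, then $\cL V(k)\ge-\delta$ and $c_k\ge\ub-u(y_0)>0$. Hence every Markov strategy satisfies
\begin{equation}\label{eq:lyap}
\cL V(k)+Bc_k\ge b,\qquad 1\le k\le N .
\end{equation}
Let $S$ be an independent exponential time of rate $\rho$, with $S=\infty$ if $\rho=0$. Dynkin's formula gives $b\,\E_k[T\wedge S]\le V(N)+BC_k$. By (i), $\E_k[T\wedge S]\le M:=BN\log N$ for all $k$. If $\rho M\le1/2$, then $\mathbb P_k(S<T)=\rho\,\E_k[T\wedge S]\le1/2$. The Markov property at $S$ now yields $\max_k\E_kT\le M+\frac12\max_k\E_kT$.

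(iii) Comparing \eqref{eq:x} with \eqref{eq:w} gives $a_cn|x_k|\le\ub w_k$. If $k\le\gamma N$ and $w_{k+1}\le\gamma N$, then $p_k\le B\gamma$ by \eqref{eq:p}. Since $W>a_c$, this forces $R_k\ge1+\gamma$, provided $\gamma$ is small and $k$ exceeds a constant $k_0$. Also $w_k\ge1$ for all $k$. Therefore every block of $L=\lceil B\log N\rceil$ consecutive indices in $[k_0,\gamma N]$ contains an index with $w_k>\gamma N$. It follows that
\[
\E T=\sum_k\frac{w_k}{\delta k}\ge\sum_{1\le j\le\gamma N/(2L)}\frac{\gamma N}{\delta(k_0+jL)}\ge bN .
\]
For $\rho>0$, all losses lie in $[0,\ub/\rho]$, so $p_k\le\beta k\ub/(\rho n)$. Thus \eqref{eq:exp} applies with $m=\lfloor\gamma\min\{\rho,1\}N\rfloor$.
\end{proof}

Theorem \ref{th:general} places the planning horizon $1/\rho$ needed for polynomial extinction between the orders $N/\log N$ and $N\log N$, for every utility. The reason for the upper bound is simple. In a very long epidemic, some single infection would have to be very costly to the average agent. It would be at least as costly to the agent who catches it, and that agent would refuse the risk.

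\section{The Patience Threshold}
\subsection{Main result}
\begin{assumption}\label{as}
The function $a\,u'(a)$ is nonincreasing on $[a_c,W]$, and $u'(0)\ge2u'(a_c)$.
\end{assumption}

Every utility satisfies this when $a_c$ is close enough to $W$. It also allows arbitrarily large reproduction numbers $W/a_c$. For example, it holds for $u(a)=1-e^{-a}-\kappa a$ and for $u(a)=a/(1+a)-\kappa a$ whenever $1\le a_c<W$, however small the link cost $\kappa>0$ is.

Let $\theta_W=1-a_c/W$. For $\theta\in[0,\theta_W]$ define
\begin{gather*}
\alpha(\theta)=\frac{a_c}{1-\theta},\qquad P(\theta)=u'(\alpha(\theta)),\qquad \ell(\theta)=\ub-(1-\theta)u(\alpha(\theta)),\\
\sigma(\theta)=\frac{\theta\,u(\alpha(\theta))}{\alpha(\theta)},\qquad \xi(\theta)=P(\theta)-\sigma(\theta).
\end{gather*}
Here $\alpha$ is the number of links that makes the epidemic critical at prevalence $\theta$. The price $P$ induces this choice, and $\ell$ is the resulting loss rate. The function $P$ is strictly decreasing, and $\ell=\ub-a_cu(\alpha)/\alpha$ is strictly increasing.

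With $\omega(a)=au'(a)/u(a)$ we have $\xi=(\omega(\alpha)-\theta)\,u(\alpha)/\alpha$. Under Assumption \ref{as}, $\omega(\alpha(\theta))-\theta$ decreases strictly from a positive value to $-\theta_W$. So $\xi$ has a unique zero $\theta^*\in(0,\theta_W)$, and is positive before it and negative after it. On $[0,\theta^*]$ we have $\omega(\alpha)\ge\theta$, and hence
\begin{equation}\label{eq:sigma}
\sigma'(\theta)=\frac{u(\alpha)}{\alpha}\Big(1-\theta\,\frac{1-\omega(\alpha)}{1-\theta}\Big)>0 .
\end{equation}
Write $a^*=\alpha(\theta^*)$, $p^*=P(\theta^*)=\sigma(\theta^*)$, $\ell^*=\ell(\theta^*)$ and $P_0=P(0)=u'(a_c)$. The equation $\xi=0$ is equivalent to $u(a)/u'(a)-a=\delta/(\beta-\delta/a)$ at $a=\alpha$. Thus $(a^*,\theta^*)$ is the endemic equilibrium of \cite{xu} at $\rho=0$.

Set $r^*=\beta\ell^*/P_0$. For $0\le r<r^*$ and $0\le\theta<\theta^*$ define
\[
\psi_r(\theta)=\int_0^\theta\frac{\beta\ell(y)-rP_0}{\delta\,\xi(y)}\,dy,\qquad \mu_r(\theta)=\frac{P_0}{\delta\,\xi(\theta)}e^{-\psi_r(\theta)} .
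\]
Near $\theta^*$ we have $\psi_r'\ge b/\xi$ and $\xi(\theta)\le B(\theta^*-\theta)$. Therefore $\psi_r(\theta)\to\infty$ as $\theta\uparrow\theta^*$, and $\mu_r$ is integrable because $\mu_r\le B\psi_r'e^{-\psi_r}$ there.

\begin{theorem}\label{th:sharp}
Suppose Assumption \ref{as} holds. Let $\rho=\rho_N\to0$, and choose any equilibrium for each $N$.
\begin{enumerate}
\item[(i)] If $\rho N\log N\to r\in[0,r^*)$, then for every continuous $f$ on $[0,1]$,
\begin{equation}\label{eq:occ}
\frac{1}{N\log N}\,\E\int_0^Tf(K_t/N)\,dt\ \longrightarrow\ \int_0^{\theta^*}f(\theta)\mu_r(\theta)\,d\theta .
\end{equation}
In particular $\E T\sim N\log N\int_0^{\theta^*}\mu_r$. The loss per agent satisfies $C_N\sim(P_0/\beta)N\log N$. Moreover, $a_{k_N}\to\alpha(\theta)$ whenever $k_N\to\infty$ and $k_N/N\to\theta\in[0,\theta^*)$.
\item[(ii)] If $\liminf\rho N\log N>r^*$, then
\[
\liminf_{N\to\infty}\frac1N\log\E T\ \ge\ -\log(1-\theta^*)-\theta^*\ >\ 0 .
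\]
\end{enumerate}
\end{theorem}

The difficulty is that we know nothing in advance about how $a_k$, $x_k$ and $z_k$ vary with $k$. We first study them on windows of bounded length, and then control the private price by a maximum principle. Assumption \ref{as} and $\rho\to0$ are in force for the rest of this section. All lemmas apply equally along any subsequence of $N$.

\subsection{Local behavior of the prices}
\begin{lemma}\label{le:bound}
Uniformly in $k$, we have $-B\le x_k\le P_0+o(1)$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. By Assumption \ref{as}, $yA(y)/a_c\le P_0$ for $0\le y\le P_0$. For $y>P_0$ we have $yA(y)/a_c<y$. So the maximum of $yA(y)/a_c$ over $[0,P_0+\epsilon]$ is strictly less than $P_0+\epsilon$. Put $y=kx_{k+1}/(k+1)$. If $y\le0$, then $R_kx_{k+1}\le0$. If $y>0$, then $R_kx_{k+1}\le yA(y)/a_c$, because $p_k\ge y$. Downward induction in \eqref{eq:x} now gives $x_k\le P_0+\epsilon$ for large $N$.

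For the lower bound, let $m$ be the largest $k$ with $(N-k)W\ge na_c$. Then $m/N\to\theta_W$, so $\sum_{m/2\le j\le N}\ub/(\delta j)$ is at most a constant $B_0$. For $k>m$ we have $\lambda_k\le\delta k$, and \eqref{eq:x} gives $|D_k|\le B_0$.

Now let $j\le m$ and $D_{j+1}\le-\ub/\delta$. Then $p_j\le0$ and $a_j=W$. Hence $D_j\le D_{j+1}+\ub/(\delta j)$. If also $j<m/2$, then $D_j\le(1+\gamma)D_{j+1}+\ub/\delta$ for a constant $\gamma\in(0,1)$. Consequently $D_k\le-B_0-\ub/(\delta\gamma)$ would imply $D_j\le-\ub/(\delta\gamma)$ for all $j\le k$. This contradicts $D_1=C_1\ge0$.
\end{proof}

Suppose that $k_N\to\infty$ and $k_N/N\to\theta\in[0,\theta_W]$ along a subsequence. Along a further subsequence, $(x_{k_N+j},z_{k_N+j},a_{k_N+j})$ converges for every $j\in\mathbb Z$. We call the limit $(\hat x_j,\hat z_j,\hat a_j)$ a \emph{local limit at $\theta$}. It is bounded in $j$. Put $d_j=\hat z_j-\hat z_{j-1}$ and $\hat s_j=(1-\theta)\hat z_{j+1}+\theta\hat z_j$, and abbreviate $\alpha=\alpha(\theta)$ and $P=P(\theta)$. The right side of \eqref{eq:z} is bounded, so Proposition \ref{pr:eqs} gives
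\begin{equation}\label{eq:local}
\hat x_j=\frac{\hat a_j}{\alpha}\hat x_{j+1},\qquad d_j=\frac{\hat a_j}{\alpha}d_{j+1},\qquad \hat a_j=A(\hat x_{j+1}+\hat s_j).
\end{equation}
Thus $\hat x_j=F_{\hat s_j}(\hat x_{j+1})$, where $F_s(x)=xA(x+s)/\alpha$.

\begin{lemma}\label{le:local}
Every local limit has the following properties.
\begin{enumerate}
\item[(a)] If $d_1=0$, then $\hat a_0$ lies (weakly) between $\alpha$ and $A(\hat z_0)$.
\item[(b)] If $d_1>0$, then $\hat a_0\ge\alpha$.
\item[(c)] If $\inf_j\hat x_j>0$, then $\hat x_j=P-\hat z_0$ and $\hat a_j=\alpha$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:inv}
s\ge0,\ \ x+s\le P\quad\Longrightarrow\quad F_s(x)+s\le P .
\end{equation}
Here $a=A(x+s)\ge\alpha$. If $x\le0$, then $F_s(x)\le x$. If $x>0$, Assumption \ref{as} gives $xa=au'(a)-sa\le\alpha(P-s)$. This proves \eqref{eq:inv}.

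Next suppose that $\hat z_j=z$ for all $j$, and let $x^+=\max\{0,P-z\}$. For $x\le x^+$ we have $F_z(x)\le x^+$, by \eqref{eq:inv} when $x>0$ and trivially otherwise. For $x>x^+$ we have $F_z(x)<x$. If $M=\sup_j\hat x_j$ exceeded $x^+$, the maximum of $F_z$ on $[\inf_j\hat x_j,M]$ would be less than $M$. That is impossible, since $\hat x_j=F_z(\hat x_{j+1})$ for all $j$. Hence
\begin{equation}\label{eq:sup}
\hat z\equiv z\quad\Longrightarrow\quad\hat x_j\le\max\{0,P-z\}\ \text{ for all }j.
\end{equation}

(a) Put $z=\hat z_0$, so that $\hat s_0=z$. If $\hat a_j=0$ for some $j\ge1$, then $\hat x_1=0$ and $\hat a_0=A(z)$. Otherwise $d\equiv0$, and \eqref{eq:sup} gives $\hat a_0\ge\min\{A(z),\alpha\}$. Suppose that $\hat a_0>\max\{A(z),\alpha\}$. Then $\hat x_1<0$, and by induction $\hat x_j\le(\hat a_0/\alpha)\hat x_{j+1}$ for all $j\le0$. This contradicts boundedness.

(b) By \eqref{eq:local}, $d_j>0$ for $j\ge1$ and $d_j\ge0$ for all $j$. So $\hat s_j$ is nondecreasing. Since $\hat z$ is bounded, $d_{j+1}<d_j$ for some $j\ge1$. For this $j$ we have $\hat a_j>\alpha$, and so $\hat x_{j+1}+\hat s_j\le P$. Then \eqref{eq:inv} gives $\hat x_j+\hat s_{j-1}\le F_{\hat s_j}(\hat x_{j+1})+\hat s_j\le P$. Iterating, we reach $\hat x_1+\hat s_0\le P$.

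(c) By \eqref{eq:local}, $d_j/\hat x_j$ does not depend on $j$. Since $\hat z$ is bounded, this ratio is zero, and $\hat z\equiv z$. By \eqref{eq:sup}, all $\hat x_j$ lie in $[m,P-z]$, where $m=\inf_j\hat x_j>0$. The map $F_z$ fixes $P-z$ and satisfies $F_z(x)>x$ on $(0,P-z)$. If $m<P-z$, its minimum over $[m,P-z]$ would exceed $m$, which is impossible.
\end{proof}

\subsection{The private price}
Let $z^+(\theta)$ and $z^-(\theta)$ be the largest and smallest subsequential limits of $z_{k_N}$ over all sequences with $k_N/N\to\theta$. These functions are upper and lower semicontinuous, respectively, and $0\le z^-\le z^+\le\theta\ub/a_c$.

\begin{lemma}\label{le:touch}
Let $\theta\in(0,\theta_W]$ and let $\varphi$ be $C^1$ near $\theta$.
\begin{enumerate}
\item[(a)] If $z^+-\varphi$ has a local maximum at $\theta$, then there is an $a$ with
\[
(1-\theta)(\alpha(\theta)-a)\varphi'(\theta)\le u(a)-a\,z^+(\theta)/\theta .
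\]
Either $a$ lies between $\alpha(\theta)$ and $A(z^+(\theta))$, or $a=0$ and $z^+(\theta)\ge P_0$.
\item[(b)] If $z^--\varphi$ has a local minimum at $\theta$, then there is an $a$ between $\alpha(\theta)$ and $A(z^-(\theta))$ with
\[
(1-\theta)(\alpha(\theta)-a)\varphi'(\theta)\ge u(a)-a\,z^-(\theta)/\theta .
\]
\end{enumerate}
In both cases $a=\hat a_0$ for some local limit at $\theta$.
\end{lemma}
\begin{proof}
(a) Add $(\cdot-\theta)^2$ to $\varphi$, which makes the maximum strict. Pass to a subsequence that realizes $z^+(\theta)$, and let $k_N$ maximize $z_k-\varphi(k/N)$ over $k/N$ in a small closed neighborhood of $\theta$. Strictness gives $k_N/N\to\theta$ and $z_{k_N}\to z^+(\theta)$. Take a local limit along $k_N$ and put $a=\hat a_0$. At $k=k_N$,
\[
N(z_k-z_{k-1})\ge\varphi'(\theta)-o(1),\qquad N(z_{k+1}-z_k)\le\varphi'(\theta)+o(1).
\]
Inserting these bounds in \eqref{eq:z} gives the stated inequality. They also give $d_1\le0\le d_0$. Since $d_0=(a/\alpha)d_1$, either $d_1=0$ or $a=0$. In the first case Lemma \ref{le:local}(a) applies. In the second, $2P_0\le u'(0)\le\hat x_1+\hat s_0\le P_0+z^+(\theta)$.

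(b) The same argument gives the reversed inequality and $d_0\le0\le d_1$. If $d_1>0$, Lemma \ref{le:local}(b) would give $d_0>0$. So $d_1=0$, and Lemma \ref{le:local}(a) applies.
\end{proof}

\begin{lemma}\label{le:private}
We have $z^+\le p^*$ on $[0,\theta^*)$ and $z^->P$ on $(\theta^*,\theta_W]$.
\end{lemma}
\begin{proof}
We repeatedly use the identity $u(\alpha)-\alpha P/\theta=-\alpha\xi/\theta$.

\emph{Step 1: $z^+\le P$ on $(0,\theta^*)$.} Suppose this fails somewhere in $(0,\theta_1)$, where $\theta_1<\theta^*$. For $\Lambda\ge1$, the function $(\theta_1-\theta)^\Lambda(z^+-P)$ attains a positive maximum $M$ over $[0,\theta_1]$ at some $\theta_\Lambda<\theta_1$. Since $z^+(\theta_\Lambda)>p^*$, we have $\theta_\Lambda\ge a_cp^*/\ub$. Let $\Delta=z^+-P>0$ at this point. Apply Lemma \ref{le:touch}(a) to $\varphi=P+M(\theta_1-\theta)^{-\Lambda}$. It gives $a\le\alpha$ with
\begin{equation}\label{eq:step1}
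(1-\theta)(\alpha-a)\Big(P'+\frac{\Lambda\Delta}{\theta_1-\theta}\Big)\le u(a)-\frac{aP}{\theta}\qquad\text{at }\theta=\theta_\Lambda .
\end{equation}
Hence $(\alpha-a)\Delta=O(1/\Lambda)$. Let $\Lambda\to\infty$ along a sequence on which $\Delta$ converges and $\theta_\Lambda\to\theta_\infty\in(0,\theta_1]$. If $\lim\Delta>0$, then $\alpha-a\to0$. If $\lim\Delta=0$, then eventually $z^+(\theta_\Lambda)<P_0$. In that case $A(P+\Delta)\le a\le\alpha$, and again $\alpha-a\to0$. Drop the nonnegative term containing $\Lambda$ from \eqref{eq:step1} and pass to the limit. We obtain $\xi(\theta_\infty)\le0$, which contradicts $\theta_\infty<\theta^*$.

\emph{Step 2: $z^+\le p^*$ on $[0,\theta^*)$.} We now know that $z^+\le\min\{\theta\ub/a_c,P\}$ there. So a supremum larger than $p^*$ would be attained at an interior point $\theta$. Apply Lemma \ref{le:touch}(a) with constant $\varphi$. As $z^+(\theta)\le P(\theta)<P_0$, we get $a\ge\alpha$. Then $z^+(\theta)\le\theta u(a)/a\le\sigma(\theta)<p^*$ by \eqref{eq:sigma}, a contradiction.

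\emph{Step 3: $z^-\ge P$ on $(\theta^*,\theta_W]$.} This is trivial at $\theta_W$, where $P=0$. Suppose it fails somewhere in $(\theta_1,\theta_W)$, where $\theta_1>\theta^*$. Then $(\theta-\theta_1)^\Lambda(P-z^-)$ attains a positive maximum $M$ over $[\theta_1,\theta_W]$ at an interior point $\theta_\Lambda$. Let $\Delta=P-z^->0$ there. Lemma \ref{le:touch}(b), with $\varphi=P-M(\theta-\theta_1)^{-\Lambda}$, gives $\alpha\le a\le A(P-\Delta)$ and
\[
(1-\theta)(\alpha-a)\Big(P'+\frac{\Lambda\Delta}{\theta-\theta_1}\Big)\ge u(a)-\frac{aP}{\theta}\qquad\text{at }\theta=\theta_\Lambda .
\]
As in Step 1, $(a-\alpha)\Delta=O(1/\Lambda)$, and so $a-\alpha\to0$. The term containing $\Lambda$ is now nonpositive. Dropping it, we get $\xi(\theta_\infty)\ge0$ at a limit point $\theta_\infty\ge\theta_1$, a contradiction.

\emph{Step 4: strictness.} Suppose $z^-(\theta)=P(\theta)$ for some $\theta\in(\theta^*,\theta_W]$. Apply Lemma \ref{le:touch}(b) with $\varphi=P$ if $\theta<\theta_W$, and with $\varphi=0$ if $\theta=\theta_W$. It gives $a=\alpha$ and $\xi(\theta)\ge0$, which is false.
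\end{proof}

\subsection{Propagation of criticality and a bound on the loss}
Fix $\theta_1<\theta^*$. By Lemma \ref{le:private} and compactness, $s_k\le p^*+o(1)$ uniformly over $k\le\theta_1N$. We also have $P_0+p^*<u'(0)$ and $(1-\theta_1)A(p^*)>a_c$. By \eqref{eq:p} and Lemma \ref{le:bound}, there are therefore $\gamma>0$ and $k_0$, depending on $\theta_1$, such that for large $N$ and $k_0\le k\le\theta_1N$,
\begin{equation}\label{eq:grow}
R_k\ge\gamma,\qquad\text{and}\qquad R_k\ge1+\gamma\ \text{ if }x_{k+1}\le\gamma .
\end{equation}
The next lemma shows that a positive common price at one macroscopic state determines the limiting behavior at all lower prevalence levels.

\begin{lemma}\label{le:lock}
Suppose that $x_{m_N}\ge\epsilon>0$ and $m_N/N\to\theta_0\in(0,\theta^*)$. Then:
\begin{enumerate}
\item[(a)] there are constants $k_0$ and $\epsilon'>0$ such that $x_k\ge\epsilon'$ for $k_0\le k\le m_N$ and large $N$;
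\item[(b)] $a_{k_N}\to\alpha(\theta)$ and $x_{k_N}\to\xi(\theta)$ whenever $k_N\to\infty$ and $k_N/N\to\theta\in[0,\theta_0)$;
\item[(c)] $C_k\sim(P_0/\beta)N\log N$ uniformly over $k\ge N/\log N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use \eqref{eq:grow} with some $\theta_1\in(\theta_0,\theta^*)$, and let $\epsilon'=\min\{\epsilon,\gamma^2/2\}$. If $x_{k+1}\ge\epsilon'$, then \eqref{eq:x} gives $x_k\ge\min\{(1+\gamma)\epsilon',\gamma^2\}-O(1/N)\ge\epsilon'$.

(b) By (a) and Lemma \ref{le:local}(c), every local limit at $\theta<\theta_0$ has $\hat a_0=\alpha$ and $\hat x_0=P-\hat z_0$. It remains to show that $z^+=z^-=\sigma$ on $[0,\theta_0)$. This is clear at $0$. Suppose $z^+(\theta')>\sigma(\theta')$ for some $\theta'\in(0,\theta_0)$. For large $\Lambda$, the function $z^+-\sigma-\Lambda(\cdot-\theta')^2$ has a positive local maximum in $(0,\theta_0)$. At that point Lemma \ref{le:touch}(a) holds with $a=\alpha$ and gives $z^+\le\sigma$, a contradiction. In the same way, Lemma \ref{le:touch}(b) gives $z^-\ge\sigma$.

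(c) We have $C_k=(n/\beta)\sum_{j\le k}x_j/j$. By (b), $x_j\to\xi(0)=P_0$ uniformly over $\log N\le j\le N/\log N$. By Lemma \ref{le:bound}, the other indices contribute $O(\log\log N)$ to the sum.
\end{proof}

The second ingredient is that an agent can always secure, asymptotically, the endemic payoff.

\begin{lemma}\label{le:secure}
$\limsup\rho C_N\le\ell^*$.
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Fix $\theta_1\in(\theta^*,1)$. We claim that there is $\gamma>0$ such that, for large $N$ and $\theta_1N\le k<N$,
\[
|x_{k+1}|\le\gamma\quad\Longrightarrow\quad\lambda_k\le(1-\gamma)\delta k .
\]
Otherwise there is a sequence with $k/N\to\theta\ge\theta_1$, $x_{k+1}\to0$ and $\liminf(1-\theta)a_k\ge a_c$. Then $\theta\le\theta_W$ and $\liminf a_k\ge\alpha(\theta)$. This contradicts $\liminf p_k\ge z^-(\theta)>P(\theta)$, and the claim follows. Downward induction in \eqref{eq:x} now gives $|x_k|\le\ub/(\gamma a_cn)$ and $\lambda_k\le(1-\gamma)\delta k$ for all $k\ge\theta_1N$.

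Let one agent deviate to $a^*$ whenever it is healthy. This raises the total infection rate by at most $\beta W$. With $\theta=K/N$, define a bounded function of its health and the count:
\[
U=\frac{u(a^*)}{\beta a^*}\mathbf 1\{\text{the agent is infected}\}+\frac{\ub}{2\gamma\delta\theta_1}(\theta-\theta_1)_+^2 .
\]
The loss rate plus the drift of the first term equals $\ell^*$ when the agent is infected. It equals $\ell^*+(\theta-\theta^*)u(a^*)+O(1/N)$ when the agent is healthy. The drift of the second term is at most $-\ub(\theta-\theta_1)_++O(1/N)$. So the loss rate plus the drift of $U$ never exceeds $\ell^*+(\theta_1-\theta^*)\ub+O(1/N)$. By Dynkin's formula and the equilibrium property,
\[
\rho C_N=\rho g_N\le\ell^*+(\theta_1-\theta^*)\ub+O(1/N)+\rho\max U .
\]
Let $N\to\infty$ and then $\theta_1\downarrow\theta^*$.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}
\begin{proof}[Proof of part (ii)]
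On every compact range of $k/N$ in $(0,\theta^*)$ we have $x_k\le o(1)$ uniformly. Otherwise Lemma \ref{le:lock}(c) would give $\liminf\rho C_N>r^*P_0/\beta=\ell^*$ along a subsequence, contrary to Lemma \ref{le:secure}. On such ranges, therefore, $p_k\le p^*+o(1)$ and $a_k\ge a^*-o(1)$.

For $0<\theta_0<\theta_1<\theta^*$, equation \eqref{eq:w} gives $\E T\ge(\delta N)^{-1}\prod_{\theta_0N\le k\le\theta_1N}R_k$. Since $a^*/a_c=1/(1-\theta^*)$,
\[
\liminf\frac1N\log\E T\ge\int_{\theta_0}^{\theta_1}\log\frac{1-\theta}{1-\theta^*}\,d\theta .
\]
Let $\theta_0\downarrow0$ and $\theta_1\uparrow\theta^*$.
\end{proof}

\begin{proof}[Proof of part (i)]
Put $\eta=rP_0/\beta<\ell^*$. Lemma \ref{le:bound} gives $\rho C_k\le\eta+o(1)$ uniformly in $k$. Fix $\theta_0\in(0,\theta^*)$ with $\ell(\theta_0)>\eta$, and write $\tilde a=\alpha(\theta_0)$ and $\tilde p=P(\theta_0)$.

\emph{Step 1: passage times at high prevalence.} By concavity, $u(a_k)\le u(\tilde a)-\tilde p\tilde a+\tilde pa_k$, and $u(\tilde a)-\tilde p\tilde a\ge0$. For $k\ge\theta_0N$ we have $(1-k/N)a_k=a_cR_k+O(1/N)$. Hence
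\[
c_k\ge\ell(\theta_0)-\tilde pa_c(R_k-1)-O(1/N).
\]
Put $y_k=a_c(nx_k-\tilde p)$ and $b_0=(\ell(\theta_0)-\eta)/2$. By \eqref{eq:x}, for large $N$,
\[
y_k-R_ky_{k+1}=c_k-\rho C_k+\tilde pa_c(R_k-1)\ge b_0 .
\]
Comparison with \eqref{eq:w} gives $y_k\ge b_0w_k$. Therefore
\begin{equation}\label{eq:top}
w_k\le a_cnx_k/b_0=O(N),\qquad \theta_0N\le k\le N .
\end{equation}

\emph{Step 2: criticality.} Let $\theta_0<\theta_1<\theta_2<\theta^*$, and take $\gamma$ from \eqref{eq:grow} for $\theta_2$. If $x_k\le\gamma$ throughout $[\theta_1N,\theta_2N]$, then $w_{\lceil\theta_1N\rceil}$ would be exponentially large, contrary to \eqref{eq:top}. So for large $N$ there is $m_N$ in this interval with $x_{m_N}>\gamma$. Every subsequence has a further subsequence along which $m_N/N$ converges, and Lemma \ref{le:lock} applies to it.

Since $\theta_1$ is arbitrary, part (b) of that lemma holds on all of $[0,\theta^*)$ along the full sequence, and so does part (c). This proves the claims about $a_{k_N}$ and $C_N$. It also shows that $\rho C_k\to\eta$ uniformly over $k\ge N/\log N$. By part (a), for each $\theta_1<\theta^*$ there are $k_0$ and $\epsilon'>0$ such that $x_k\ge\epsilon'$ on $[k_0,\theta_1N]$.

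\emph{Step 3: occupation times.} Fix $\theta_1\in(\theta_0,\theta^*)$ and $m=\lfloor\theta_1N\rfloor$. For $k_0\le k\le m$ put $v_k=w_k^f/(a_cnx_k)$. Eliminating $R_k$ between \eqref{eq:w} and \eqref{eq:x} gives
\begin{equation}\label{eq:euler}
v_k=\Big(1-\frac1n\cdot\frac{c_k-\rho C_k}{a_cx_k}\Big)v_{k+1}+\frac1n\cdot\frac{f(k/N)}{a_cx_k},\qquad k_0\le k<m .
\end{equation}
By \eqref{eq:top}, $|v_m|\le\|f\|_\infty/b_0$. The two coefficients of $1/n$ in \eqref{eq:euler} are bounded, so $v_k$ is bounded. It follows that $w_k^f=O(N)$ for all $k$: use \eqref{eq:top} for $k>m$, and at most $k_0$ steps of \eqref{eq:w} for $k<k_0$.

By Step 2, the two coefficients converge to $(\ell-\eta)/(a_c\xi)=\psi_r'$ and to $f/(a_c\xi)$, uniformly on compact subsets of $(0,\theta_1]$. Solving the linear recursion \eqref{eq:euler} and passing to Riemann integrals, we find
\[
v_k=\int_0^{\theta_1}\frac{f\,e^{-\psi_r}}{a_c\,\xi}\,d\theta+v_me^{-\psi_r(\theta_1)}+o(1),
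\]
uniformly over $\log N\le k\le N/\log N$. In this range $x_k\to P_0$ and $\tau_k^f=nx_kv_k/(\beta k)$. The other indices contribute $O(N\log\log N)$ to $\sum_k\tau_k^f$. By \eqref{eq:tau},
\[
\limsup_{N\to\infty}\Big|\frac{\E\int_0^Tf(K_t/N)\,dt}{N\log N}-\int_0^{\theta_1}f\mu_r\Big|\le\frac{P_0\|f\|_\infty}{\beta b_0}\,e^{-\psi_r(\theta_1)} .
\]
The constant $b_0$ does not depend on $\theta_1$. Letting $\theta_1\uparrow\theta^*$ proves \eqref{eq:occ}.
\end{proof}

The threshold in Theorem \ref{th:sharp} has a direct meaning. Eradication by selfish agents costs each of them about $(P_0/\beta)N\log N$. Living with the endemic state forever costs each of them $\ell^*/\rho$. Fast extinction occurs in every equilibrium when the first cost is the smaller one by a fixed factor, and in none when the second is. The identity $\int_0^{\theta^*}(\beta\ell/P_0-r)\mu_r=\int_0^{\theta^*}\psi_r'e^{-\psi_r}=1$ gives $\int_0^{\theta^*}\mu_r\ge1/(r^*-r)$, so the constant in the extinction time diverges as $r\uparrow r^*$.

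\subsection{Price of anarchy}
Let $C_N^{OPT}$ be the smallest loss per agent that a planner can achieve by prescribing a common Markov strategy.

\begin{corollary}\label{cor}
Under Assumption \ref{as} and with $\rho=0$, every equilibrium has $C_N/C_N^{OPT}=\Theta(N)$.
\end{corollary}
\begin{proof}
Forbidding all links until extinction costs at most $(\ub/\delta)(1+\log N)$. Conversely, \eqref{eq:lyap} and Dynkin's formula show that every Markov strategy costs at least $V(N)/B\ge b\log N$. So $C_N^{OPT}=\Theta(\log N)$. Now apply Theorem \ref{th:sharp}(i) with $r=0$.
\end{proof}

When $1\ll k\ll N$, patient agents choose approximately $a_c$ links. This is the number that maximizes steady-state efficiency in \cite{xu}. Their large loss comes from the duration of the epidemic: a planner pushes it well below criticality, while selfish agents only hold it there.

\section{A Numerical Example}
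Take $\beta=0.1$ and $\delta=0.3$, the rates used in \cite{xu}, and let $u(a)=\log(1+a)-0.1a$. Then $a_c=3$, $W=9$ and $P_0=0.15$. Assumption \ref{as} holds, since $(au'(a))'=(1+a)^{-2}-0.1<0$ on $[3,9]$ and $u'(0)=0.9$. The formulas give
\[
a^*\approx4.32,\qquad\theta^*\approx0.306,\qquad\ell^*\approx0.542,\qquad r^*\approx0.36 .
\]
Below the threshold, each agent loses $(1.5+o(1))N\log N$. Above it, $\E T\ge e^{0.059N}$ for large $N$. These numbers are evaluations of the asymptotic formulas and do not come from simulations.

\section{Conclusions}
In a finite, uniformly mixing population that observes its case count, self-interest can eradicate an SIS epidemic. In symmetric Markov equilibrium a planning horizon of order $N\log N$ always suffices, and under Assumption \ref{as} we have found the exact threshold. The required horizon grows with the population, so the mechanism is most relevant to small, long-lived networks.

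Several questions remain open. We do not treat the boundary case $\rho N\log N\to r^*$, and above the threshold we give only a lower bound on the exponential rate. Without Assumption \ref{as}, only the bounds of Theorem \ref{th:general} are proved. For the utility $u(a)=Wa-a^2/2$, the map $F_0$ at low prevalence is the logistic map with parameter $W/a_c$, and the assumption amounts to $W/a_c\le2$. This suggests that equilibrium strategies may oscillate in the case count when $W/a_c$ is larger. Asymmetric or history-dependent equilibria, heterogeneous agents and restricted topologies are also not covered.

\end{document}
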